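# Long-term Memory for Exponentially Many Experts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much long-term memory a polynomial-time learner can have when its experts are paths, spanning trees, matchings or tabular policies, each built from at most $m$ components. Consider a benchmark with $S$ segments and $n$ distinct experts over $T$ rounds. The reduction of Zheng, Luo, Diakonikolas and Wang has regret $\tilde O(\sqrt{T(S+nm)})$ but takes exponential time, while efficient tracking without memory has regret $\tilde O(\sqrt{TSm})$. We give a parameter-free polynomial-time algorithm that keeps the latter guarantee and also achieves $\tilde O\big(\sqrt{nT(S+m\sqrt S)}\big)$. Under the bipartite planted clique conjecture, this is optimal up to logarithmic factors when $n$ is constant or $S\le m^2$, for polynomially related parameters with $T\ge Sm$. In particular, with two recurring experts the price of learning them grows as $S^{1/4}$. In the remaining range we give higher-order upper bounds and matching low-degree evidence of hardness.

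## 1 Introduction

In this work, we study the computational cost of long-term memory in the expert problem. A learner picks one of $K$ experts in each of $T$ rounds and then sees all losses. It competes with a sequence of experts that has at most $S$ segments and uses at most $n$ distinct experts. Ordinary tracking algorithms have regret $O(\sqrt{T(S\ln T+S\ln K)})$. Algorithms with long-term memory [3, 12, 19] improve this to $O(\sqrt{T(S\ln T+n\ln K)})$. Zheng et al. [21] obtain the improved bound by a reduction that attaches a two-action tracking algorithm to every expert.

The ratio of these two bounds is at most $\sqrt{1+\ln K/\ln T}$. It exceeds a constant only when $K$ is superpolynomial in $T$, which is exactly when one cannot afford a sub-routine per expert. This suggests our question: *how much of the benefit of memory survives when the experts can be optimized over, but not enumerated?*

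The standard setting for this question is online combinatorial optimization, where an expert consists of at most $m$ out of $N$ components and $\ln K=\tilde O(m)$. The known bounds are

$$\tilde O\big(\sqrt{T(S+nm)}\big)\quad\text{in time exponential in } m\ \ [21],\tag{1}$$

$$\tilde O\big(\sqrt{TSm}\big)\quad\text{in polynomial time, by combining [13] with [7].}\tag{2}$$

The closest efficient result is due to Herbster et al. [11], for binary prediction with kernels. For tabular policies with $m$ contexts and two actions, it gives $\tilde O(\sqrt{nT(S+m)})$. Assos et al. [1] recently studied recurring benchmarks in online convex optimization and also draw on planted-clique hardness, so we claim no priority for the idea that memory can be computationally costly. We know of no efficient polynomial improvement over (2) for general combinatorial sets.

**Overview of our contributions.** We show that the efficient rate is in general neither (1) nor (2).

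1. For every combinatorial set with efficient linear optimization, we give a polynomial-time algorithm that needs neither $S$ nor $n$ and has regret
$$\tilde O\Big(\sqrt{T\min\{Sm,\ n(S+m\sqrt S)\}}\Big).$$
For example, take $n=2$ and $S=m=\sqrt T$. Then (2) is linear in $T$, our bound is $\tilde O(T^{7/8})$, and (1) is $\tilde O(T^{3/4})$. (Section 3)

2. Higher moments help when switches are very frequent. Let $q$ be the integer with $m^{2q-2}<S\le m^{2q}$, and define
$$\theta=\min\Big\{m,\ \ m\big(n/\sqrt S\big)^{1/q},\ \ n^{1/(q-1)}\Big\},\tag{3}$$
omitting the last entry if $q=1$. For bounded $q$, we achieve regret $\tilde O(\sqrt{TS\theta})$ in polynomial time. (Section 3.2)

3. Under the bipartite planted clique conjecture, $\sqrt{TS\theta}$ is optimal up to logarithmic factors if $n$ is constant, if $S\le m^2$, or if $n\ge\sqrt S$. Thus the exponent $7/8$ above is tight, and the bound of [11] does not extend to many actions. For all other polynomially related parameters, a polynomial improvement would solve a testing problem that we prove hard for low-degree polynomials. Both results assume $T\ge Sm$. (Section 4)

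Our algorithm never tries to identify the recurring experts. It forecasts the losses so that the forecast errors pass polynomially many statistical tests. These tests certify that no benchmark with few distinct experts correlates strongly with the errors.

Several ingredients have earlier sources. Forecasting to pass tests is defensive forecasting [20], and Noarov et al. [17] use unbiased forecasts to control regret on polynomially many subsequences in combinatorial problems. Our version combines the Prod update [5] with a step similar to the constraint-removal reduction of [6]. Entrywise certificates for moments in sparse directions appear in robust statistics [8], and the link between certification and learning appears in [14]. The lower bounds adapt Gaussianization [16], rotations of planted matrices [4], and moment matching [9].

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and $\tilde O$ hides powers of $\ln(NT)$. An expert is a subset of $[N]$ of size at most $m$, where $2\le m\le N$. We identify it with its indicator vector and call the set of experts $\mathcal X$. Loss vectors belong to
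$$\mathcal L=\{\ell\in[0,1]^N:\ \ell^\top x\le1\text{ for all }x\in\mathcal X\},$$
so every expert's loss lies in $[0,1]$.

In round $t$, the learner draws an expert from a distribution with mean $p_t$. The environment simultaneously picks $\ell_t\in\mathcal L$, which is then revealed. The regret against $x_1,\dots,x_T\in\mathcal X$ is
$$\mathcal R(x_{1:T})=\mathbb E\Big[\sum_{t=1}^T\ell_t^\top(p_t-x_t)\Big].$$
For $2\le n\le S\le T$, an *$(S,n)$-benchmark* is a sequence with at most $S-1$ switches and at most $n$ distinct experts.

**Efficiency.** We assume that rational linear functions, with coefficients of either sign, can be maximized over $\mathcal X$ in polynomial time. This holds for paths in acyclic graphs, spanning trees and matchings. An algorithm is *efficient* if it runs in time $\mathrm{poly}(N,T)$.

**Tabular policies.** A policy maps $m$ contexts to $k$ actions. Its components are the $m$ context–action pairs that it uses, so $N=mk$ and $K=k^m$. These policies are also the end-to-end paths, and the spanning trees, of a chain of $m$ bundles of $k$ parallel edges. Lower bounds for policies therefore apply to those problems too.

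**Signed confidences.** The reduction in [21] uses confidence-rated experts [2], with confidences in $[0,1]$. We attach confidences to components and allow any real value. A *test* $h$ consists of a component $e_h$ and a rule that computes a number $z_t(h)$ from the history before round $t$.

## 3 General Framework for Combinatorial Experts

We first show how to pass an arbitrary family of tests. We then choose a family that yields long-term memory.

### 3.1 A reduction with signed confidences

Algorithm 1 runs one bettor for each test and each learning rate. The bettors wager on the error $g_t$ of a loss forecast $f_t$. Their total stake $u_t$ need not be a feasible play, so the learner chooses its play and its forecast together by solving a zero-sum game.

> **Algorithm 1: Learning with signed confidences**
>
> **Input:** a finite family of tests $\mathcal H$ and an integer $M\ge1$.
>
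> **Initialize:** $\Gamma=\{\pm2^i: i\in\mathbb Z,\ |i|\le M\}$ and $W_0(h,\eta)=1/(|\mathcal H||\Gamma|)$ for all $h\in\mathcal H$, $\eta\in\Gamma$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $b_t(h,\eta)=\eta z_t(h)$ if $|\eta z_t(h)|\le\frac12$, and $b_t(h,\eta)=0$ otherwise.
> 2. Set $u_t(e)=\sum_{h:\,e_h=e}\sum_{\eta}W_{t-1}(h,\eta)\,b_t(h,\eta)$ for each $e\in[N]$.
> 3. Find a saddle point $(p_t,f_t)$ of $\min_{p\in\mathrm{conv}\,\mathcal X}\max_{f\in\mathcal L}f^\top(p-u_t)$.
> 4. Play a random expert with mean $p_t$, receive $\ell_t$, and set $g_t=f_t-\ell_t$.
> 5. Update $W_t(h,\eta)=W_{t-1}(h,\eta)\big(1+b_t(h,\eta)g_t(e_h)\big)$.

The errors dominate the regret, and on every test they obey the kind of bound that a martingale would. Both statements are deterministic (see Appendix A.1 for the proof).

**Lemma 1.** *Let $\Lambda=\ln(|\mathcal H||\Gamma|(T+1))$. On every loss sequence, Algorithm 1 satisfies the following.*

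*(a) For all $x_1,\dots,x_T\in\mathcal X$, we have $\sum_t\ell_t^\top(p_t-x_t)\le1+\sum_tg_t^\top x_t$.*

*(b) For every $h\in\mathcal H$ and every $V\ge\sum_tz_t(h)^2|g_t(e_h)|$ with $4^{-M}\le\Lambda/V\le4^M$,*
$$\Big|\sum_tz_t(h)g_t(e_h)\Big|\le3\sqrt{\Lambda V}.$$

### 3.2 Long-term memory from moment tests

By appending rounds with zero loss, we may assume that $T$ is a power of two. For $L\in\{1,2,4,\dots,T\}$, let $\mathcal D_L$ be the partition of $[T]$ into consecutive blocks of length $L$, as in [7]. For $I\in\mathcal D_L$, let $I[j]$ denote its first $j$ rounds. For $t\in I$, let
$$G_t^L=\sum_{\tau\in I,\ \tau<t}g_\tau$$
be the error accumulated so far in the current block. The family $\mathcal H_Q$ of order $Q$ has two kinds of tests.

- **Interval tests.** For each interval $I\subseteq[T]$ and each $e\in[N]$, take $e_h=e$ and $z_t(h)=\mathbf 1\{t\in I\}$.
- **Moment tests.** For each $s\in[Q]$, each $L$, each $j\in[L]$ and each $(e_1,\dots,e_{2s})\in[N]^{2s}$, take $e_h=e_{2s}$ and
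$$z_t(h)=\mathbf 1\Big\{t\in\bigcup_{I\in\mathcal D_L}I[j]\Big\}\prod_{i=1}^{2s-1}G^L_t(e_i).$$

When $s=1$, a moment test bets that the recent error on one component predicts the next error on another. Its confidence resets in each block, but its wealth carries over. That wealth is the algorithm's memory. Our main upper bound is the following (see Appendix A.2).

**Theorem 2.** *Fix $Q\ge1$. Run Algorithm 1 with $\mathcal H_Q$ and $M=\lceil c_Q\ln(NT)\rceil$, for a sufficiently large constant $c_Q$. The algorithm is efficient. Simultaneously for all $S$, $n$ and all $(S,n)$-benchmarks, even against an adaptive environment, it ensures*
$$\mathcal R(x_{1:T})=O\Big(\sqrt{TSm\ln(NT)}\Big)$$
*and, for every $s\in[Q]$,*
$$\mathcal R(x_{1:T})=O\left(\ln T\,\sqrt{TS\,n^{1/s}\Big(1+\frac{m\ln(NT)}{S^{1/(2s)}}\Big)}\right).\tag{4}$$
*The implied constants depend only on $Q$.*

The case $Q=1$ is our first contribution. Applying (4) with $s=q$, and with $s=q-1$ when $q\ge2$, gives the second.

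**Corollary 3.** *If $Q\ge q$, the regret is $\tilde O(\sqrt{TS\theta})$, with $\theta$ as in (3).*

When $T\le m^{O(1)}$, one constant $Q$ covers every $S$.

To see where $\sqrt S$ comes from, suppose that the segments are $S$ equal blocks. For an expert $x$, put $X_I=\sum_{t\in I}g_t^\top x$. In $\sum_IX_I^2$, the diagonal terms contribute at most $T$. The cross terms split into $m^2$ moment tests, one for each pair of components of $x$. Cancellation across blocks makes the average test as small as $\tilde O(T/(m\sqrt S))$. Hence $\sum_IX_I^2=\tilde O(T+mT/\sqrt S)$ for all experts at once. Summing over the $n$ experts in the benchmark and applying Cauchy–Schwarz over the $S$ blocks gives the bound.

## 4 Limits of Efficient Long-term Memory

We now turn to lower bounds, for tabular policies and oblivious losses. Throughout this section $m\to\infty$, and $n,S,T$ are functions of $m$ computable in time $\mathrm{poly}(m)$. We assume that, for some constant $c>0$,
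$$2\le n\le S,\qquad S\ge m^c,\qquad Sm\le T\le m^{1/c}.$$
The condition $T\ge Sm$ is the one under which (2) can be nontrivial. An algorithm *has regret $R$* if its regret is at most $R$ for all large $m$, all loss sequences and all $(S,n)$-benchmarks.

**Negative result.** We use the bipartite planted clique conjecture of Brennan and Bresler [4, Conjecture 2.3], in the following form.

**Conjecture 1.** *Let $N_1,N_2$ be polynomially related, with $\kappa_1=o(\sqrt{N_1})$ and $\kappa_2=o(\sqrt{N_2})$. No randomized polynomial-time test distinguishes, with error tending to zero, between a uniform matrix in $\{0,1\}^{N_1\times N_2}$ and such a matrix in which a uniformly random $\kappa_1\times\kappa_2$ submatrix has been set to one.*

**Theorem 4.** *Assume Conjecture 1. For some $k=\tilde O(n^2m)$, no efficient algorithm for tabular policies has regret*
$$\frac{\sqrt{Tm\min\{S,\ n\sqrt S\}}}{\ln m}.$$

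The proof spreads each planted row over many segments, using a different arrangement for each recurring policy (Appendix B.2). Every algorithm also suffers regret $\Omega(\sqrt{TS})$ unconditionally (Appendix B.1). Together these bounds match Corollary 3 up to logarithmic factors when $n$ is constant, $S\le m^2$, or $n\ge\sqrt S$.

In particular, under Conjecture 1 the optimal efficient regret for constant $n$ is
$$\tilde\Theta\big(\sqrt{TS}+S^{1/4}\sqrt{Tm}\big).$$
With unlimited time, (1) removes the factor $S^{1/4}$.

**The higher-order bounds.** When $S>m^2$ and $n<\sqrt S$ grows with $m$, Theorem 4 can fall short of (3). We do not have a matching reduction from Conjecture 1 there. Instead we prove the following unconditional statement (Appendix B.3).

**Theorem 5.** *Fix $\delta>0$ and suppose $\theta\ge m^\delta$. There are $k=\tilde O(n^2m)$ and a distribution $\mathbb P$ on $\{\pm1\}^{\mathrm{poly}(m)}$ with the following properties, where $\mathbb U$ is the uniform distribution.*

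*(a) Uniformly over polynomials $F$ of degree at most $m^\delta$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb U}F|\le o(1)\sqrt{\mathrm{Var}_{\mathbb U}F}.$$

*(b) An efficient algorithm for tabular policies with regret $\frac1{40}\sqrt{TS\theta/m^\delta}$ yields a polynomial-time test that distinguishes $\mathbb P$ from $\mathbb U$ with error tending to zero.*

Property (a) is the usual low-degree criterion for hardness [15]. It is evidence against efficient tests, not a proof that none exists. If $\theta<m^\delta$, the unconditional bound $\Omega(\sqrt{TS})$ is already within $m^{\delta/2}$ of $\sqrt{TS\theta}$. So Theorem 5 supports every exponent in (3).

## 5 Conclusion

We have shown that an efficient learner can exploit recurring experts in every combinatorial class with efficient linear optimization. Under Conjecture 1, it cannot exploit them as fully as a learner that enumerates the class, and our algorithm achieves the best possible rate in the ranges listed above.

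Three questions remain. Can all of (3) be derived from a standard hardness assumption? What is the efficient rate for numbers of actions between the binary case of [11] and our lower bounds? Can the best-of-both-worlds guarantee of [21] also be made efficient?

## A Proofs for Section 3

Since $f_t,\ell_t\in\mathcal L$, every $e\in[N]$ and $x\in\mathcal X$ satisfy
$$|g_t(e)|\le1,\qquad|g_t^\top x|\le1,\qquad\sum_{e\in x}|g_t(e)|\le2.\tag{5}$$

### A.1 Proof of Lemma 1

Let $\Phi_t=\sum_{h,\eta}W_t(h,\eta)$. All wealths are positive, $\Phi_0=1$, and $\Phi_t-\Phi_{t-1}=g_t^\top u_t$. The saddle-point property gives $\ell_t^\top(p_t-u_t)\le f_t^\top(x-u_t)$ for all $x\in\mathcal X$. Equivalently,
$$\ell_t^\top p_t+\Phi_t-\Phi_{t-1}\le f_t^\top x.\tag{6}$$
Take $x=x_t$, subtract $\ell_t^\top x_t$, and sum over $t$. Since $\Phi_T>0$, this proves (a).

Inequality (6) also gives $\Phi_t-\Phi_{t-1}\le1$, so $\Phi_T\le T+1$. Hence $\ln(W_T(h,\eta)/W_0(h,\eta))\le\Lambda$ for every bettor. Fix $(h,\eta)$, and abbreviate $z_t=z_t(h)$, $b_t=b_t(h,\eta)$ and $y_t=g_t(e_h)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$,
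$$\sum_tb_ty_t\le\Lambda+\sum_tb_t^2|y_t|.$$
In the rounds with $|\eta z_t|>\frac12$, we have $\eta z_ty_t\le2\eta^2z_t^2|y_t|$. Adding these rounds gives
$$\eta\sum_tz_ty_t\le\Lambda+2\eta^2V.$$
The set $\Gamma$ contains both $\pm a\sqrt{\Lambda/V}$ for some $a\in[\frac12,1]$. As $1/a+2a\le3$ on this interval, (b) follows. ∎

### A.2 Proof of Theorem 2

There are $O(T^2N^{2Q})$ tests, so $\Lambda=O(\ln(NT)+\ln M)$. Also $\Lambda\ge1$. Every value of $V$ used below lies between $m^{-2Q}$ and $T(9\Lambda(T+1))^{2Q}$. The range condition of Lemma 1(b) therefore holds once $c_Q$ is large enough, and then $\Lambda=O(\ln(NT))$.

For a nonempty interval $I$, put $A_I(e)=\frac1m+\sum_{t\in I}|g_t(e)|$. By (5), $\sum_{e\in x}A_I(e)\le3|I|$ for every expert $x$. The interval tests give
$$\Big|\sum_{t\in I'}g_t(e)\Big|\le3\sqrt{\Lambda A_I(e)}\quad\text{for every interval }I'\subseteq I.\tag{7}$$
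The main step is a moment bound that holds for all experts at once.

**Lemma 6.** *For $x\in\mathcal X$ and a dyadic length $L$, define $Z_0=T/L$ and*
$$Z_s=\max_{0\le j\le L}\ \sum_{I\in\mathcal D_L}\Big(\sum_{t\in I[j]}g_t^\top x\Big)^{2s}.$$
*For $0\le s\le Q$, there is a constant $C_s$ such that*
$$Z_s\le C_sL^s\Big(T/L+(\Lambda m)^s\sqrt{T/L}\Big).$$

*Proof.* The case $s=0$ is immediate. Let $s\ge1$, and consider the moment test indexed by $s,L,j$ and $(e_1,\dots,e_{2s})$. By (7), we may apply Lemma 1(b) with
$$V=(9\Lambda)^{2s-1}\sum_{I\in\mathcal D_L}\prod_{i=1}^{2s}A_I(e_i).$$
This gives
$$\sum_I\sum_{t\in I[j]}g_t(e_{2s})\prod_{i<2s}G_t^L(e_i)\le(9\Lambda)^s\Big(\sum_I\prod_{i\le2s}A_I(e_i)\Big)^{1/2}.$$
Sum over the at most $m^{2s}$ tuples of components of $x$. By Cauchy–Schwarz,
$$\sum_I\sum_{t\in I[j]}(x^\top G_t^L)^{2s-1}\,x^\top g_t\le(9\Lambda m)^s\Big(\sum_I\Big(\sum_{e\in x}A_I(e)\Big)^{2s}\Big)^{1/2}\le(27\Lambda mL)^s\sqrt{T/L}.\tag{8}$$
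For $|y|\le1$, the binomial theorem gives
$$(a+y)^{2s}-a^{2s}\le2s\,a^{2s-1}y+4^s(a^{2s-2}+1).$$
Apply this with $a=x^\top G_t^L$ and $y=x^\top g_t$, and sum over $t\in I[j]$ and $I\in\mathcal D_L$. The left side telescopes within each block. For each of the at most $L$ positions in a block, the sum of $a^{2s-2}$ over the blocks is at most $Z_{s-1}$. With (8), we obtain
$$Z_s\le2s(27\Lambda mL)^s\sqrt{T/L}+4^s(LZ_{s-1}+T).$$
The claim follows by induction, using $\Lambda m\ge1$ and $T\le L^s\cdot T/L$. ∎

By Lemma 1(a), the regret bounds follow from bounds on $\sum_tg_t^\top x_t$.

**First bound.** On a segment $I$ with expert $x$, (7) and Cauchy–Schwarz give $\sum_{t\in I}g_t^\top x\le3\sqrt{3\Lambda m|I|}$. The sum over at most $S$ segments is at most $3\sqrt{3\Lambda mST}$.

**Second bound.** Let $L_0$ be the largest power of two not exceeding $T/S$. Partition each segment into maximal dyadic blocks of length at most $L_0$. A segment contributes at most two blocks of each length $L<L_0$, and there are at most $T/L_0\le2S$ blocks of length $L_0$ in total. So each length occurs at most $2S$ times.

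Fix a length $L$, and let $\mathcal J$ be the set of experts in the benchmark. By Hölder's inequality, the blocks of length $L$ contribute at most
$$(2S)^{1-\frac1{2s}}\Big(\sum_{x\in\mathcal J}\sum_{I\in\mathcal D_L}\Big(\sum_{t\in I}g_t^\top x\Big)^{2s}\Big)^{\frac1{2s}}.$$
For $s\ge1$ the bound of Lemma 6 is nondecreasing in $L$, so we may evaluate it at $L=T/S$. The contribution is then at most
$$(2S)^{1-\frac1{2s}}\Big(nC_s(T/S)^s\big(S+(\Lambda m)^s\sqrt S\big)\Big)^{\frac1{2s}}=O\Big(\sqrt{TS\,n^{1/s}\big(1+\Lambda mS^{-1/(2s)}\big)}\Big).$$
Summing over the $O(\ln T)$ lengths proves (4).

**Running time.** Step 3 amounts to the linear program
$$\max\big\{v-f^\top u_t:\ f\in[0,1]^N,\ \ v\le f^\top x\le1\text{ for all }x\in\mathcal X\big\}.$$
Two linear optimizations over $\mathcal X$ separate its constraints. Given polynomial-time separation by inequalities of polynomial encoding length, the ellipsoid method finds an optimal vertex and an optimal dual solution of polynomial support in polynomial time [10, Chapter 6].

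The vertex supplies $f_t$. The multipliers of the constraints $v\le f^\top x$ sum to one and supply the distribution with mean $p_t$. By duality, $(p_t,f_t)$ is a saddle point. The feasible region does not depend on $u_t$, so each $f_t$ has $\mathrm{poly}(N)$ bits. For losses of polynomial bit length, all confidences and wealths therefore have polynomial bit length. ∎

## B Proofs for Section 4

### B.1 From regret to detection

Both lower bounds use the following layout. Let $r=\lfloor T/(Sm)\rfloor$ and $L=mr$. Only the first $SL\ge T/2$ rounds have nonzero losses, and from now on we write $T=SL$. These rounds form $S$ blocks, each cycling $r$ times through the $m$ contexts.

There is one *neutral* action, with reward zero, and there are $n'\le n-1$ *groups* of $w=n'm\lceil\ln^5m\rceil$ actions each. Thus $k=1+n'w=\tilde O(n^2m)$. A *table* assigns a reward in $\{\pm1\}$ to each non-neutral action in each round. In the current context, an action with reward $y$ has loss $(1-y)/2$. Components in other contexts have loss zero. The neutral policy always plays the neutral action.

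On a uniform table, every learner has expected reward zero. Choosing in each block the better of the neutral policy and one fixed policy that is never neutral earns $\Omega(S\sqrt L)$ in expectation. This proves the unconditional bound $\Omega(\sqrt{TS})$.

**Lemma 7.** *Suppose that, with probability $1-o(1)$, a random table admits an $(S,n)$-benchmark with reward at least a known value $\Delta$, where $\Delta/\sqrt T\to\infty$. Then an efficient algorithm with regret $\Delta/4$ yields a polynomial-time test that distinguishes this table from a uniform one with error $o(1)$.*

*Proof.* Run the algorithm $T$ times independently on the table, and accept if its average total reward is at least $\Delta/4$.

On a uniform table, each total reward is a sum of $T$ martingale differences bounded by one. The average therefore has second moment at most $T$.

On a fixed table that admits such a benchmark, each run has expected reward at least $\Delta-2(\Delta/4)=\Delta/2$. The average has variance at most $T^2/T=T$. Chebyshev's inequality finishes both cases. ∎

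### B.2 Proof of Theorem 4

Round $S$ down to a power of two before forming the layout. This shrinks the benchmark class and changes the claimed bound by a constant factor. Set $n'=\min\{n-1,\lfloor\sqrt S\rfloor\}$ and
$$N_1=S/2,\qquad\kappa_1=\big\lceil\sqrt{S/\ln m}\,\big\rceil,\qquad N_2=n'mw,\qquad\kappa_2=n'm\lceil\ln^2m\rceil.$$
These parameters satisfy the hypotheses of Conjecture 1. Index the columns of the input matrix by triples (group, context, action in that group). We convert the matrix into a table in two steps, and then exhibit a benchmark.

**First step: Gaussian entries.** Let $\varphi_\nu$ be the density of $\mathcal N(\nu,1)$. Put $\rho=\min\{\varphi_\nu,2\varphi_0\}$ and $\beta=1-\int\rho$. Independently replace each one by a sample from $\rho/(1-\beta)$, and each zero by a sample from $(2\varphi_0-\rho)/(1+\beta)$. Both can be drawn by rejection sampling from $\varphi_0$.

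Up to total variation $O(\beta)$, a one becomes $\mathcal N(\nu,1)$ and a uniform bit becomes $\mathcal N(0,1)$. Moreover,
$$\beta\le\Pr_{y\sim\varphi_\nu}\big[\nu y-\nu^2/2>\ln2\big]=e^{-\Omega(1/\nu^2)}.$$
Take $\nu=c_1/\sqrt{\ln m}$, with $c_1$ small enough that $N_1N_2\beta=o(1)$. Given the planted sets, we may now treat the entries as independent Gaussians of variance one, with mean $\nu$ on the planted submatrix and zero elsewhere.

**Second step: spreading the rows.** Let $B$ be the largest power of two not exceeding $N_1/(2n'\kappa_1)$, a quantity that tends to infinity. Let $H=N_1/B$. Independently for each group, permute the rows uniformly and cut them into $H$ *bins* of size $B$. Bin $i$ is assigned to the $i$-th run of $2B$ consecutive blocks.

Stack a Hadamard matrix of order $B$ on its negative, repeat each row $r$ times, and divide by $\sqrt{2Br}$. The resulting matrix $U\in\mathbb R^{2Br\times B}$ satisfies $U^\top U=I$. For each column and bin, take the corresponding entries $y\in\mathbb R^B$ and form
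$$Uy+(I-UU^\top)\zeta,$$
where $\zeta$ is a fresh standard Gaussian vector. If $y\sim\mathcal N(\mu,I)$, the result has law $\mathcal N(U\mu,I)$. Its signs are the rewards of that column's action in the $2Br$ rounds in which its context occurs in the assigned blocks.

If nothing is planted, the table is uniform. Since only signs are output, polynomial-precision arithmetic changes the table with probability $o(1)$.

**The planted benchmark.** Suppose a submatrix is planted. A given group–context pair contains no planted column with probability at most $e^{-\ln^2m}$. By a union bound, with probability $1-o(1)$ every group $a$ has a policy $\pi_a$ made entirely of planted columns.

Call $i\in[H]$ *good* if bin $i$ of some group contains exactly one planted row. Put $\lambda=B\kappa_1/N_1$, which lies in $(\frac1{4n'},\frac1{2n'}]$. For a single group, this event has probability at least $\lambda(1-\lambda)\ge\frac1{8n'}$. The permutations are independent, so $i$ is good with probability at least $1-e^{-1/8}>\frac19$.

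Expose the $n'\kappa_1\le H/2$ positions of the planted rows one at a time. Two choices for the next position can be coupled by a transposition, so that the final sets of positions differ by moving at most one row. The Doob martingale for the number of good indices therefore has increments at most two. Since $H\to\infty$, Azuma's inequality shows that at least $H/10$ indices are good with probability $1-o(1)$.

For each good $i$, choose a group $a$ that witnesses it. In exactly $B$ of the $2B$ assigned blocks, every Gaussian along $\pi_a$ has mean $\epsilon=\nu/\sqrt{2Br}$. Let the benchmark play $\pi_a$ in those blocks, and the neutral policy in all remaining blocks. This is an $(S,n)$-benchmark.

The sign of $\mathcal N(\epsilon,1)$ has mean at least $\epsilon/2$ for $\epsilon\le1$. Given the planted sets and the permutations, the benchmark's reward thus has mean at least $T\epsilon/40$ and variance at most $T$. Finally,
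$$T\epsilon=\nu\sqrt{\frac{TSm}{2B}}\ge\nu\sqrt{2Tmn'\kappa_1}=\Omega\left(\frac{\sqrt{Tm\min\{S,n\sqrt S\}}}{\ln^{3/4}m}\right).$$
So Lemma 7 applies with $\Delta=T\epsilon/80$. The regret in Theorem 4 is $o(\Delta)$, and an efficient algorithm achieving it would contradict Conjecture 1. ∎

### B.3 Proof of Theorem 5

Use the layout with $n'=n-1$. Put $D=m^\delta$, $\theta_0=\theta/D\ge1$ and $\epsilon=\sqrt{\theta_0/L}\le1$. Our assumptions imply that $q$ is bounded.

**A distribution for one block.** We work on $\{\pm1\}^L$ with the uniform measure and characters $\chi_J(y)=\prod_{i\in J}y_i$. Let
$$\phi(y)=\frac12\prod_i(1+\epsilon y_i)+\frac12\prod_i(1-\epsilon y_i)=\sum_{|J|\text{ even}}\epsilon^{|J|}\chi_J(y).$$
Let $\psi$ be the part of $\phi$ of degree at most $2q-2$, and let $\xi=\max\{\psi-n/2,0\}$. We claim that, for large $m$,
$$\mathbb E\xi^2\le1/S.\tag{9}$$
If $q=1$, then $\psi=1$ and $\xi=0$. If $q\ge2$, then (3) gives $\theta_0^{q-1}\le n/D$, and so
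$$\|\psi\|_2^2\le\sum_{j\le2q-2}\frac{\theta_0^j}{j!}\le e\,(n/D)^2.$$
Hypercontractivity [18, Theorem 9.21] states that $\|F\|_\alpha\le(\alpha-1)^{\deg(F)/2}\|F\|_2$ for $\alpha\ge2$. Hence
$$\mathbb E\xi^2\le\frac{\mathbb E|\psi|^\alpha}{(n/2)^{\alpha-2}}=O(n^2D^{-\alpha}).$$
A large constant $\alpha$ proves (9).

Define
$$P=1+\frac1n\big(\phi-\psi+\xi-\mathbb E\xi\big).$$
It has mean one. Since $\psi-\xi\le n/2$ and $\mathbb E\xi\le1\le n/2$, we have $P\ge\phi/n\ge0$. So $P$ is a density.

For a set $A$ of at most $D$ contexts, let $E_A\subseteq[L]$ be the positions at which they occur in a block. Then $\epsilon^2|E_A|\le\theta/m\le1$. Also, (3) gives $(\theta/m)^{2q}\le n^2/S$. All terms of $\phi-\psi$ have degree at least $2q$, so by (9),
$$\sum_{\emptyset\ne J\subseteq E_A}\widehat P(J)^2\le\frac2{n^2}\Big(\sum_{j\ge2q}\frac{(\theta/m)^j}{j!}+\frac1S\Big)\le\frac3S.\tag{10}$$

**The planted table.** Independently for each group $a$, draw a uniform policy $\pi_a$ with actions in that group. Independently in each block, draw the $L$ rewards along $\pi_a$ from $P$. All other rewards are independent and uniform. Let $\mathbb P$ be the law of this table.

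**Proof of (a).** First consider multilinear monomials in the entries of one group. A monomial that involves two different actions in the same context has mean zero, since at least one of them is not on the hidden policy.

Any other monomial specifies a set $A$ of contexts, one action for each of them, and sets $J_1,\dots,J_S\subseteq E_A$ of positions in the blocks. Its mean is $w^{-|A|}\prod_b\widehat P(J_b)$. There are $w^{|A|}$ choices of actions, and degree at most $D$ forces $|A|\le D$. By (10), the squared means of the nonconstant monomials of degree at most $D$ sum to at most
$$\sum_{1\le|A|\le D}w^{-|A|}(1+3/S)^S\le e^3\big((1+1/w)^m-1\big)=O(m/w).$$
The groups are independent, so the corresponding sum for the whole table is at most $(1+O(m/w))^{n'}-1=o(1)$. Expanding $F$ in characters and applying Cauchy–Schwarz proves (a).

**Proof of (b).** We have $P\ge\frac1{2n}\prod_i(1+\epsilon y_i)$. Thus $P$ is a mixture that, with probability $\frac1{2n}$, draws independent rewards of mean $\epsilon$. Call a group *biased* in a block if this mixture component is selected.

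Each block independently has a biased group with probability $1-(1-\frac1{2n})^{n-1}>\frac15$. So at least $S/6$ blocks have one, with probability $1-o(1)$. Let the benchmark play the policy of a biased group when there is one, and the neutral policy otherwise. This is an $(S,n)$-benchmark.

Given the policies and the mixture choices, its reward has mean at least $\epsilon T/6=\sqrt{TS\theta_0}/6$ and variance at most $T$. Lemma 7 therefore applies with $\Delta=\sqrt{TS\theta_0}/7$. The original horizon is at most $2T$ and $28\sqrt2<40$, so the regret assumed in (b) is at most $\Delta/4$. ∎
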